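# A Short Proof of the Cost Guarantee for Truncated Linear Replenishment Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

See and Sim studied multi-period inventory control with nonnegative cost rates and demands that are affine in zero mean random factors. They bounded the expected cost of their truncated linear replenishment policy by the value of a convex program, and showed that this value is at most the corresponding one for linear policies. We give a short, self-contained proof. The auxiliary variables of the program are read as an affine reference plan, and the actual orders are compared directly with that plan. This removes the need for their theorem on nested sums of positive parts. The proof allows lead times, correlated factors, unbounded supports and unlimited orders. It also allows time-varying capacities once a subscript in the January 2008 statement is corrected, and an example shows that the correction is needed.

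## 1 Introduction

A replenishment rule should react to demand, but it cannot order a negative amount or more than the supplier can deliver. An easy way to meet both needs is to compute the order from an affine formula and cut it off at the two limits. The cost of such a rule is harder to assess, because every cut changes the inventory in all later periods.

Ordering under partial distributional information goes back to Scarf [10]. For several periods, Bertsimas and Thiele [2] optimized static plans, and Ben-Tal et al. [1] optimized affine ones. Chen et al. [6] introduced piecewise linear corrections to affine rules, an approach later extended by Goh and Sim [7]. See and Sim [11] proposed the truncated linear replenishment policy (TLRP). Their main result, Theorem 5 of [11], bounds its expected cost by the value of a convex program that is never worse than the program for the linear replenishment policy (LRP).

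Their proof, the only one we know of, has three layers. It first imports a bound of Chen and Sim [3] on the expected positive part of an affine function. It then extends that bound to nested sums of positive parts. Finally, two long calculations bound the excess inventory and the backlog by such nested sums, separating the inventory of the untruncated rule from the amounts cut off. Our proof differs as follows:

(a) We compare the actual orders with an arbitrary affine *reference plan*. The holding and backlog estimates then take one line each. The nested bound, the two calculations and the separate treatment of the first $L$ periods are all avoided.

(b) The comparison with linear policies comes from the same formulas, by letting a feasible linear policy be its own reference plan.

(c) No result of [3] or [11] is assumed. We include a proof of the Chen–Sim bound. The nested bound, although no longer needed, is recovered with its tightness statement.

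Bounding a maximum through freely chosen reference values is a device of Meilijson and Nádas [9], and Chen et al. [4] used it with affine references. An auxiliary linear feedback plays a related role in the analysis of saturated controls by Hu and Lin [8]. The scalar inequality behind the nested bound, (25) in [11], is of the same kind. We claim no new scalar inequality. Our contribution is to apply the comparison directly to the orders, after a change of variables in the program.

Section 2 sets up the inventory problem and Section 3 states the theorem. Section 4 gives extensions and Section 5 concludes. Appendices A and B prove the theorem. Numbered items of [11] refer to its January 2008 version.

**Notations:** We write $s^+=\max(s,0)$ and $s^-=(-s)^+$. An affine function on $\Re^N$ is written $f(\boldsymbol z)=f^0+\boldsymbol f'\boldsymbol z$, where $\boldsymbol f=(f^1,\dots,f^N)$. Inside an expectation, functions are evaluated at the random vector $\tilde{\boldsymbol z}$. Empty sums are zero, and $\infty\cdot0=0$.

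## 2 Stochastic Inventory Model

There are $T$ periods, and an order takes $L$ periods to arrive. The demands $d_t$ are functions of a random vector $\tilde{\boldsymbol z}\in\Re^N$. The first $N_{t-1}$ coordinates of $\tilde{\boldsymbol z}$ are known when the order of period $t$ is placed, where $0=N_0\le N_1\le\dots\le N_T=N$.

A *plan* is a list $x=(x_1,\dots,x_{T-L})$ of functions of $\boldsymbol z$. It is *non-anticipative* if each $x_i$ depends only on the first $N_{i-1}$ coordinates. It is *feasible* if, in addition, $0\le x_i\le S_i$ almost surely, where $S_i\in[0,\infty]$ is the capacity in period $i$.

Let $y_1^0$ be the initial inventory, and let $x^0_{1-L},\dots,x^0_0$ be the orders already in transit. With backlogging, the net inventory at the end of period $t$ is

$$
Y_t(x)=y_1^0+\sum_{\tau=1}^{\min\{L,t\}}x^0_{\tau-L}-\sum_{\tau=1}^t d_\tau+\sum_{i=1}^{t-L}x_i .
$$

Any two plans $x$ and $r$, feasible or not, therefore satisfy

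$$
Y_t(x)=Y_t(r)+\sum_{i=1}^{t-L}(x_i-r_i). \tag{1}
$$

The unit ordering, holding and backlog costs are $c_t,h_t,b_t\ge0$, and the expected cost of a plan is

$$
C(x)=\sum_{i=1}^{T-L}c_i\,\mathrm E(x_i)+\sum_{t=1}^T\Big(h_t\,\mathrm E\big(Y_t(x)^+\big)+b_t\,\mathrm E\big(Y_t(x)^-\big)\Big).
$$

Its infimum over feasible plans is denoted by $Z_{STOC}$.

## 3 Robust Inventory Model

### 3.1 Factor-based Demands

As in [11], each $d_t$ is an affine function of the first $N_t$ coordinates of $\boldsymbol z$. Hence $Y_t(r)$ is affine whenever the plan $r$ is affine.

**Assumption U:** The vector $\tilde{\boldsymbol z}$ has mean zero and positive definite covariance matrix $\boldsymbol\Sigma$. The convex hull of its support is $\mathcal W$. The coordinates indexed by a possibly empty set $\mathcal I$ are independent. For $j\in\mathcal I$, the numbers $p_j$ and $q_j$ are the forward and backward deviations of Chen et al. [5], that is, the least values in $[0,\infty]$ such that

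$$
\mathrm E\big(e^{\theta\tilde z_j}\big)\le\exp\Big(\tfrac12\big(p_j\theta^++q_j\theta^-\big)^2\Big)\qquad\forall\theta\in\Re. \tag{2}
$$

For $j\notin\mathcal I$, we set $p_j=q_j=\infty$.

### 3.2 Bound on Expected Positive Parts

For an affine function $f$, put $u_j(f)=p_j(f^j)^++q_j(f^j)^-$ and define

$$
\begin{aligned}
\pi_1(f)&=\sup_{\boldsymbol z\in\mathcal W}f(\boldsymbol z)^+, &\qquad \pi_2(f)&=f^0+\pi_1(-f),\\
\pi_3(f)&=\tfrac12f^0+\tfrac12\sqrt{(f^0)^2+\boldsymbol f'\boldsymbol\Sigma\boldsymbol f},\\
\pi_4(f)&=\inf_{\mu>0}\frac\mu e\exp\Big(\frac{f^0}\mu+\frac{\|\boldsymbol u(f)\|_2^2}{2\mu^2}\Big), & \pi_5(f)&=f^0+\pi_4(-f).
\end{aligned}
$$

The Chen–Sim bound is

$$
\pi(f)=\inf\Big\{\sum_{k=1}^5\pi_k(f_k)\ :\ f_1+\dots+f_5=f,\ \text{each } f_k\text{ affine}\Big\}.
$$

This is Problem (7) of [11] after minimizing out its variables $r_1,\dots,r_5,\boldsymbol u,\boldsymbol v$.

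**Proposition 1** *(Chen and Sim [3]) Under Assumption U, every affine function $f$ satisfies:*

*(a) $\mathrm E(f^+)\le\pi(f)$.*

*(b) If $f\le0$ on $\mathcal W$, then $\pi(f)=0$. If $f\ge0$ on $\mathcal W$, then $\pi(f)=f^0$.*

**Proof:** Given in Appendix A.

### 3.3 Linear and Truncated Linear Policies

Let $\mathcal A$ be the set of non-anticipative affine plans. Let $\mathcal A_0$ consist of those $a\in\mathcal A$ with $0\le a_i\le S_i$ on $\mathcal W$ for every $i$. The programs in [11] have inventory variables that are fixed by equality constraints to be the coefficients of $Y_t(a)$. We substitute these variables out.

**Linear replenishment policy**

The linear model, (13) in [11], is $Z_{LRP}=\inf_{a\in\mathcal A_0}J_{LRP}(a)$, where

$$
J_{LRP}(a)=\sum_{i=1}^{T-L}c_ia_i^0+\sum_{t=1}^T\Big(h_t\pi\big(Y_t(a)\big)+b_t\pi\big(-Y_t(a)\big)\Big).
$$

**Truncated linear replenishment policy**

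The truncation of $a\in\mathcal A$ is the plan $\bar a$ with orders

$$
\bar a_i=\min\{\max\{a_i,0\},S_i\}.
$$

For affine functions $y,x_1,\dots,x_m$, define

$$
\eta(y;x_1,\dots,x_m)=\inf_{w_i\text{ affine}}\Big\{\pi\Big(y+\sum_{i=1}^mw_i\Big)+\sum_{i=1}^m\big(\pi(-w_i)+\pi(x_i-w_i)\big)\Big\}.
$$

If the list of the $x_i$ is empty, this equals $\pi(y)$. The truncated model, (17) in [11], is $Z_{TLRP}=\inf_{a\in\mathcal A}J_{TLRP}(a)$, where

$$
\begin{aligned}
J_{TLRP}(a)&=\sum_{i=1}^{T-L}c_i\pi(a_i)+\sum_{t=1}^T\big(h_tH_t(a)+b_tB_t(a)\big),\\
H_t(a)&=\eta\big(Y_t(a);\,-a_1,\dots,-a_{t-L}\big),\\
B_t(a)&=\eta\big(-Y_t(a);\,a_1-S_1,\dots,a_{t-L}-S_{t-L}\big).
\end{aligned} \tag{3}
$$

Remark 1 below discusses the subscripts of the capacities. When $S_i=\infty$, terms of the form $\pi(f-S_i)$ and $(f-S_i)^+$ are read as zero.

Substitute $w_i=r_i-a_i$ in $H_t$ and $w_i=a_i-r_i$ in $B_t$. By (1), the definitions become

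$$
H_t(a)=\inf_r\Big\{\pi\big(Y_t(r)\big)+\sum_{i=1}^{t-L}\big(\pi(a_i-r_i)+\pi(-r_i)\big)\Big\}, \tag{4}
$$

$$
B_t(a)=\inf_r\Big\{\pi\big(-Y_t(r)\big)+\sum_{i=1}^{t-L}\big(\pi(r_i-a_i)+\pi(r_i-S_i)\big)\Big\}. \tag{5}
$$

Here $r$ ranges over all affine plans, which we call reference plans. They are never executed, so they need not be feasible or non-anticipative. In each formula, the first term pays for the inventory or backlog of $r$. The sum pays for the amounts by which the actual orders can exceed those of $r$, or fall short of them.

**Theorem 1** *(See and Sim [11, Theorem 5]) Suppose that the demands are as in Section 3.1, that Assumption U holds, and that the unit costs are nonnegative. Let the truncated model be given by (3).*

*(a) For every $a\in\mathcal A$, the plan $\bar a$ is feasible and $C(\bar a)\le J_{TLRP}(a)$.*

*(b) For every $a\in\mathcal A_0$, we have $J_{TLRP}(a)\le J_{LRP}(a)$.*

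*In particular, truncating any optimal solution of the truncated model gives a policy of expected cost at most $Z_{TLRP}$, and*

$$
Z_{STOC}\le Z_{TLRP}\le Z_{LRP}.
$$

**Proof:** Given in Appendix B.

**Remark 1:** In the January 2008 version of [11], the arguments of $B_t$ are printed as $a_i-S_t$ in place of $a_i-S_i$. The two forms agree for constant capacity, as in the experiments there. For varying capacity, the printed form can fail. Take $T=2$, $L=0$, no initial inventory, deterministic demands $(0,2)$ and capacities $(1,2)$. Let $c_2=b_2=1$ and let all other costs be zero. At $a=(2,0)$, the printed objective equals $\pi(0)+\eta(0;0,-2)=0$. Yet every feasible plan pays

$$
x_2+(2-x_1-x_2)^+\ge2-x_1\ge1.
$$

**Remark 2:** If $a\in\mathcal A_0$, then $\bar a=a$ on $\mathcal W$, so Theorem 1 gives $C(a)\le J_{LRP}(a)$. The static model of [11] minimizes $J_{LRP}$ over the constant plans in $\mathcal A_0$. Thus Theorems 2 and 3 of [11], on static and linear policies, need no separate proofs.

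## 4 Other Extensions

### 4.1 Fewer Reference Plans

The proof of Theorem 1(a) works for every reference plan, while that of Theorem 1(b) uses only $r=a$. The theorem therefore remains true under any restriction of the reference plans that still permits $r=a$ in all terms.

For example, when all capacities are infinite, fixing $r=a$ in (5) gives the uncapacitated model (18) of [11]. One may also use a single reference plan for all the holding terms and another for all the backlog terms. The resulting program has at most $7T$ distinct $\pi$-terms, compared with $2T^2+5T$ in (3) when $L=0$ and capacities are finite. Its value lies between $Z_{TLRP}$ and $Z_{LRP}$.

### 4.2 Nested Sums

The nested bound has no role in our proof of Theorem 1. We record it because it is of independent use.

**Proposition 2** *(See and Sim [11, Theorem 4]) Let $y,x_1,\dots,x_m$ be affine, and put $F=y+\sum_ix_i^+$. Under Assumption U,*

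$$
\mathrm E(F^+)\le\eta(y;x_1,\dots,x_m).
$$

*Equality holds if each of $F,x_1,\dots,x_m$ is either nonnegative throughout $\mathcal W$ or nonpositive throughout $\mathcal W$.*

**Proof:** Given in Appendix C.

## 5 Conclusions

The truncated model of See and Sim bounds the cost of a policy by comparing it with affine reference plans. In this form, its validity follows from the inventory balance and two bounds on each order. The argument uses nothing about $\pi$ beyond Proposition 1, so it also applies to any other bound with those two properties.

## A Proof of Proposition 1

**Proof:** The ingredients are the standard estimates on which the bound of [3] is built. We first check that $\mathrm E(f^+)\le\pi_k(f)$ for each $k$.

- For $k=1$, this holds because $\tilde{\boldsymbol z}\in\mathcal W$ almost surely.
- For $k=3$, use $2f^+=f+|f|$ and $\mathrm E|f|\le\sqrt{\mathrm E(|f|^2)}$.
- For $k=4$, we may assume that $\boldsymbol u(f)$ is finite, so that $f$ involves only coordinates in $\mathcal I$. Take expectations in $f^+\le\mu e^{f/\mu-1}$, factor by independence, and apply (2) with $\theta=f^j/\mu$.
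- For $k=2$ and $k=5$, apply the cases $k=1$ and $k=4$ to $-f$ in the identity $f^+=f+(-f)^+$.

Part (a) follows because $(\sum_kf_k)^+\le\sum_kf_k^+$.

Every $\pi_k$ vanishes at zero, so $\pi\le\pi_k$ for each $k$. If $f\le0$ on $\mathcal W$, then $\pi(f)\le\pi_1(f)=0$. If $f\ge0$ on $\mathcal W$, then $\pi(f)\le\pi_2(f)=f^0$. Part (a) gives the reverse inequalities, which proves (b). ■

## B Proof of Theorem 1

**Proof:** (a) The plan $\bar a$ is feasible by construction, and

$$
\min\{a_i,S_i\}\le\bar a_i\le\max\{a_i,0\}.
$$

Hence, by (1), every affine plan $r$ satisfies

$$
\begin{aligned}
Y_t(\bar a)&=Y_t(r)+\sum_{i=1}^{t-L}(\bar a_i-r_i)\ \le\ Y_t(r)^++\sum_{i=1}^{t-L}\big((a_i-r_i)^++(-r_i)^+\big),\\
-Y_t(\bar a)&=-Y_t(r)+\sum_{i=1}^{t-L}(r_i-\bar a_i)\ \le\ \big(-Y_t(r)\big)^++\sum_{i=1}^{t-L}\big((r_i-a_i)^++(r_i-S_i)^+\big).
\end{aligned}
$$

The right-hand sides are nonnegative, so they also bound $Y_t(\bar a)^+$ and $Y_t(\bar a)^-$ respectively. Take expectations, apply Proposition 1(a) to each term, and take the infimum over $r$. By (4) and (5),

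$$
\mathrm E\big(Y_t(\bar a)^+\big)\le H_t(a),\qquad \mathrm E\big(Y_t(\bar a)^-\big)\le B_t(a).
$$

Also $\mathrm E(\bar a_i)\le\mathrm E(a_i^+)\le\pi(a_i)$. Summing with the nonnegative unit costs gives $C(\bar a)\le J_{TLRP}(a)$.

(b) Let $a\in\mathcal A_0$ and choose $r=a$ in (4) and (5). The functions $0$, $-a_i$ and $a_i-S_i$ are nonpositive on $\mathcal W$, so both sums vanish by Proposition 1(b). The same proposition gives $\pi(a_i)=a_i^0$. Hence $J_{TLRP}(a)\le J_{LRP}(a)$. ■

## C Proof of Proposition 2

**Proof:** For any affine functions $w_i$, put $f=y+\sum_iw_i$. Then

$$
F=f+\sum_i\max\{-w_i,\,x_i-w_i\}\le f^++\sum_i\big((-w_i)^++(x_i-w_i)^+\big).
$$

The right-hand side also bounds $F^+$, and Proposition 1(a) gives the inequality.

Under the sign conditions, choose $w_i\in\{0,x_i\}$ equal to $x_i^+$ on $\mathcal W$. Then $f=F$, $-w_i\le0$ and $x_i-w_i\le0$ on $\mathcal W$. By Proposition 1(b),

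$$
\eta(y;x_1,\dots,x_m)\le\pi(f)=\mathrm E(f^+)=\mathrm E(F^+).\qquad ■
$$
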